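\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Guerra--Talagrand bound for spin glasses\\ with odd interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two copies of the Ising mixed $p$-spin model with a prescribed overlap. The Guerra--Talagrand bound for their free energy is the basic tool for proving exponential estimates on overlaps, but its proof requires a convex covariance function, and this excludes the pure $p$-spin models with odd $p$. In his work on the spiked tensor, W.-K. Chen obtained the bound for odd $p$ and one-step order parameters, and asked about general ones. We prove it for every mixture, every functional order parameter and every nonnegative overlap, and we show that it can fail for negative overlaps. For all mixtures and at all temperatures, including zero, we deduce that the overlap concentrates exponentially on the set where the Parisi optimality condition is an equality, and that disorder chaos holds with exponential tails. A single odd interaction makes negative overlaps exponentially unlikely. We also obtain the overlap gap property for every $p\geq 3$ and a central limit theorem for the free energy in an external field. The main new step is to exchange partners between two sampled pairs, which replaces convexity.
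\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

Many questions about mean-field spin glasses ask whether two configurations of high weight can have a given overlap $v$. The standard way to rule this out is to show that the free energy of two copies constrained to have overlap $v$ is strictly less than twice the free energy of one. For this purpose Talagrand \cite{Tal06,Talbook} extended Guerra's interpolation \cite{Guerra} to coupled copies. The resulting Guerra--Talagrand bound is the core of his proof of the Parisi formula. It has since given exponential positivity of the overlap \cite{Talbook,C17}, disorder chaos \cite{C13,C17,CHL}, a central limit theorem for the free energy \cite{CDP}, and the overlap gap property \cite{CGPR}, which underlies hardness results such as \cite{GJW}.

These works assume that the covariance function $\xi$ is convex on $[-1,1]$, usually by allowing only even interactions. The pure $3$-spin model is therefore left out. For a single copy, the assumption can be removed by Talagrand's positivity principle: after a small perturbation, two independent samples have a nonnegative overlap, and $\xi$ is convex on $[0,1]$. For coupled copies one must also control the overlap between the first member of one sampled pair and the second member of another. The positivity principle does not apply to it.

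W.-K. Chen \cite{C19} met this obstacle when determining the detection threshold of the spiked tensor with Rademacher prior. Using Panchenko's theorem \cite{Pan18} that the overlap matrix of two sampled pairs is asymptotically symmetric and positive semi-definite, he proved the bound for odd $p$ and a family of one-step order parameters. This suffices at high temperature. He left open the case of general order parameters, which is needed at low temperature. His argument controls the levels of the interpolation below $v$. The levels above $v$ are removed by sending their mass to zero.

In this paper we answer his question. We prove the Guerra--Talagrand bound for all mixtures, all functional order parameters and all $v\geq 0$ (Theorem \ref{thm1}). For $v<0$ the bound is false in general (Remark \ref{rmk1}), and we replace it by a comparison with a system whose odd interactions are decoupled. Together these results give exponential concentration of the overlap (Theorem \ref{thm2}) and exponential disorder chaos (Theorem \ref{thm3}), at every temperature and for the unperturbed model. The overlap gap property and the central limit theorem follow.

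Our approach does not try to show that the troublesome overlap is nonnegative. Instead we enlarge the constraint, allowing a pair to have either the overlap $v$ or any overlap at which the covariance lies below its tangent at $v$. Suppose that two sampled pairs $(\sigma,\tau)$ and $(\sigma',\tau')$ produce an error of the wrong sign at a level above $v$. Then the exchanged pairs $(\sigma,\tau')$ and $(\sigma',\tau)$ satisfy the enlarged constraint and have the same total energy. A small tilt makes them exponentially more likely than the original pairs, so the original pairs were exponentially unlikely. For the exchange to preserve the energy, each copy must have its own tree of external fields above $v$. We therefore replace the usual Ruelle cascade by a finite tree that splits into a product of two trees, within the scheme of Aizenman, Sims and Starr \cite{ASS}. The exchange is in the spirit of the duplicated variables used for correlation inequalities \cite{Ginibre}. Below $v$ we use Chen's argument.

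Among related works, Eldan \cite{Eldan} proved chaos of the ground state for general mixtures by an argument that avoids the bound and does not give exponential estimates. Aronow and Lopatto \cite{AL} recently used bounds for coupled copies to study the overlaps of even models. There has also been major recent progress on the limiting free energy of non-convex multi-species and vector spin glasses \cite{CIM,Ho,CHI}. We do not use those results, and we do not know of a derivation of Theorem \ref{thm1} from them.

Section \ref{sec2} states the results. Section \ref{sec3} proves the bound, and Section \ref{sec4} derives its consequences. The Appendix proves the version of Panchenko's theorem that we need.

\section{Main results}\label{sec2}

Let $\Sigma_N=\{\pm1\}^N$ and $R(\sigma,\tau)=N^{-1}\sum_i\sigma_i\tau_i$. Fix
\[
\xi(s)=\sum_{p\geq2}c_p^2s^p,\qquad \zeta(s)=\sum_{p\geq 2}t_pc_p^2s^p,
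\]
where $0<\sum_p2^pc_p^2<\infty$ and $t_p\in[0,1]$. Let $H^1,H^2$ be jointly Gaussian centered processes on $\Sigma_N$ with
\[
\e H^\ell(\sigma)H^\ell(\tau)=N\xi(R(\sigma,\tau)),\qquad \e H^1(\sigma)H^2(\tau)=N\zeta(R(\sigma,\tau)).
\]
Thus $t_p$ is the correlation between the $p$-spin couplings of the two systems, and $\zeta=\xi$ means that $H^1=H^2$. Fix $h\in\mathbb R$ and $\beta\in(0,\infty]$. When $\beta=\infty$, an expression $\beta^{-1}\log\sum\exp\beta(\cdot)$ is read as a maximum. Define the free energies and, for $A\subset[-1,1]$, the coupled free energy by
\begin{align*}
F_N^\ell&=\frac1{\beta N}\log\sum_{\sigma}\exp\beta\Bigl(H^\ell(\sigma)+h\sum_i\sigma_i\Bigr),\\
CF_N(A)&=\frac1{\beta N}\log\sum_{R(\sigma,\tau)\in A}\exp\beta\Bigl(H^1(\sigma)+H^2(\tau)+h\sum_i(\sigma_i+\tau_i)\Bigr).
\end{align*}
Set
\[
CF(v)=\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\e\, CF_N([v-\varepsilon,v+\varepsilon]).
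\]

Let $\mathcal U$ be the set of functional order parameters, that is, nondecreasing, right-continuous and integrable functions $\gamma:[0,1)\to[0,\beta]$. Let $\Phi_\gamma$ solve
\[
\partial_s\Phi_\gamma=-\frac{\xi''}2\bigl(\partial_{xx}\Phi_\gamma+\gamma(\partial_x\Phi_\gamma)^2\bigr),\qquad \Phi_\gamma(1,x)=\phi(x):=\frac1\beta\log\sum_{\epsilon=\pm1}e^{\beta\epsilon x}.
\]
The Parisi formula (\cite{Tal06,Pan14} for $\beta<\infty$ and \cite{AC17} for $\beta=\infty$) states that
\[
F:=\lim_{N\to\infty}\e F_N^\ell=\min_{\gamma\in\mathcal U}\mathcal P(\gamma),\qquad \mathcal P(\gamma):=\Phi_\gamma(0,h)-\frac12\int_0^1\gamma(s)s\xi''(s)ds.
\]

We now introduce the two-dimensional functional, in Talagrand's parametrization. For $v\in[0,1]$ and $\lambda\in\mathbb R$, set
\[
M(s)=\begin{pmatrix}\xi''(s)&\zeta''(s)I(s<v)\\ \zeta''(s)I(s<v)&\xi''(s)\end{pmatrix},\qquad
f_\lambda(x)=\frac1\beta\log\sum_{\epsilon\in\{\pm1\}^2}e^{\beta(\epsilon_1x_1+\epsilon_2x_2+\lambda\epsilon_1\epsilon_2)},
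\]
and let $\Psi=\Psi_{\gamma,\lambda}$ solve
\[
\partial_s\Psi=-\frac12\bigl(\operatorname{tr}(M\nabla^2\Psi)+\gamma\,\nabla\Psi\cdot M\nabla\Psi\bigr),\qquad \Psi(1,\cdot)=f_\lambda .
\]
This is understood as usual. If $\gamma=m$ on $[s,s')$, then
\begin{align}\label{rec}
\Psi(s,x)=\frac1m\log\e\exp m\Psi(s',x+g),\qquad g\sim N\Bigl(0,\int_s^{s'}M\Bigr),
\end{align}
with a plain expectation if $m=0$. The definition extends from step functions to all nonnegative $\gamma\in L^1$ by Lipschitz continuity. With $\bh=(h,h)$, define
\[
\mathcal L_v(\gamma,\lambda)=\Psi_{\gamma,\lambda}(0,\bh)-\lambda v-\int_0^1\gamma(s)s\xi''(s)ds-\int_0^v\gamma(s)s\zeta''(s)ds.
\]
Let $\mathcal L_v^*(\gamma,\lambda)$ be the same expression with $\Psi_{\gamma,\lambda}$ replaced by $\max(\Psi_{\gamma,\lambda},\Psi_{\gamma,-|\lambda|})$. The two functionals agree for $\lambda\leq0$.

\begin{theorem}\label{thm1}
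Let $v\in[0,1]$, $\gamma\in\mathcal U$ and $\lambda\in\mathbb R$.
\begin{itemize}
\item[$(i)$] If $\zeta=\xi$, then $CF(v)\leq\mathcal L_v(\gamma,\lambda)$.
\item[$(ii)$] For every $\zeta$, we have $CF(v)\leq\mathcal L^*_v(\gamma,\lambda)$.
\end{itemize}
\end{theorem}

Proposition 2 of \cite{C19} is the case of $(i)$ in which the model is pure, $\beta<\infty$, $\lambda=0$, and $\gamma$ is constant on $[0,v)$ and equal to $\beta$ on $[v,1)$. Theorem \ref{thm1} concerns two copies and the matrix path determined by $M$, which is the path used in the applications cited above. We make no claim about arbitrary matrix paths.

\begin{remark}\label{rmk1}
The restriction $v\geq0$ is necessary. For $v<0$, the bound for convex models uses $-\zeta''(-s)I(s<|v|)$ off the diagonal of $M$, and its last integral is $\int_0^{|v|}\gamma(s)s\zeta''(-s)ds$. Take $\xi=\zeta=s^p$ with $p$ odd, $h=0$, $-1<v<0$ and $\beta^2<1/8$. For $\gamma\equiv\beta$, the minimum of the functional over $\lambda$ is the annealed free energy of pairs with overlap $v$. This equals $CF(v)$ by the second moment method and Gaussian concentration. Indeed, H\"older's inequality bounds the normalized second moment by $\e\exp(4\beta^2NR^2)=O(1)$, where $R$ is the overlap of two independent uniform configurations. Now change $\gamma$ to $0$ on $[0,|v|)$. The two integrals cancel on this interval, while $\Psi(0,\mathbf 0)$ strictly decreases by Jensen's inequality. The functional becomes strictly smaller than $CF(v)$.
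\end{remark}

\begin{definition}
A value $v\in[-1,1]$ is \emph{excluded} if $CF(v)<2F$.
\end{definition}

If every point of a closed set $A$ is excluded, then compactness and Gaussian concentration give $\delta,K>0$ such that
\begin{align}\label{expo}
\p\bigl(CF_N(A)\geq F_N^1+F_N^2-\delta\bigr)\leq Ke^{-N/K},\qquad \e\bigl\la I(R(\sigma,\tau)\in A)\bigr\ra\leq Ke^{-N/K}.
\end{align}
Here $\sigma$ and $\tau$ are sampled independently from the two Gibbs measures, which for $\beta=\infty$ are uniform on the maximizers. For $\beta=\infty$, the first estimate says that near-maximizers cannot have their overlap in $A$.

Let $\gamma_P$ minimize $\mathcal P$. Write $\Phi=\Phi_{\gamma_P}$ and $q=\inf\{s:\gamma_P(s)>0\}$, with $\inf\emptyset=1$. For a Brownian motion $B$, let
\begin{align}\label{sde}
dX_s=\gamma_P\xi''\,\partial_x\Phi(s,X_s)ds+\sqrt{\xi''}\,dB_s,\qquad X_0=h,\qquad u_s=\partial_x\Phi(s,X_s),
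\end{align}
and define
\[
\mathcal G(v)=\int_q^v\xi''(s)\bigl(\e u_s^2-s\bigr)ds,\qquad v\in[0,1].
\]
Optimality of $\gamma_P$ implies $\mathcal G\leq0$ (see Lemma \ref{opt}), and $\mathcal G$ is known to vanish on the support of the Parisi measure $d\gamma_P$ \cite{C17,CHL}.

\begin{theorem}\label{thm2}
Let $\zeta=\xi$. Every $v\in[0,1]$ with $\mathcal G(v)\neq0$ is excluded. If $c_p\neq0$ for some odd $p$, then every $v<0$ is excluded.
\end{theorem}

When $h=0$ and $\gamma_P\equiv\beta$, the function $\mathcal G$ is the integral that characterizes the high temperature regime in \cite{C19}. Theorem \ref{thm2} thus extends the exponential overlap estimate of that paper to all temperatures.

For correlated disorder, define
\[
\psi(v)=\e\,\partial_x\Phi(q,h+g_1)\,\partial_x\Phi(q,h+g_2),\qquad v\in[0,q],
\]
where $(g_1,g_2)$ is centered Gaussian with variances $\xi'(q)$ and covariance $\zeta'(v)$.

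\begin{theorem}\label{thm3}
Let $\zeta\neq\xi$. Then $\psi$ has a unique fixed point $v_*\in[0,q]$, and every $v\in[-1,1]\setminus\{v_*\}$ is excluded. Moreover, $v_*=0$ if and only if $h=0$.
\end{theorem}

The chaos theorem of \cite{C17} assumes both convexity and a monotonicity condition on $\zeta''/\xi''$. Theorem \ref{thm3} needs neither: it suffices to decorrelate the couplings of one degree.

\begin{corollary}[Overlap gap]\label{cor1}
Let $h=0$ and $c_2=0$. There is $b>0$ such that for every $\varepsilon\in(0,b)$ there are $\delta,K>0$ with the following property. For every $t\in[0,1]$ and $\zeta=t\xi$, with probability at least $1-Ke^{-N/K}$,
\[
H^1(\sigma)\geq\max H^1-\delta N\ \text{ and }\ H^2(\tau)\geq\max H^2-\delta N\quad\Longrightarrow\quad |R(\sigma,\tau)|\notin[\varepsilon,b].
\]
\end{corollary}

\begin{corollary}[Gaussian fluctuations]\label{cor2}
Let $h\neq0$ and $\beta\in(0,\infty]$. Let $v_t$ be the fixed point of Theorem \ref{thm3} for $\zeta=t\xi$. Then $\sqrt N(F_N^1-\e F_N^1)$ converges in law to a centered Gaussian variable of variance $\int_0^1\xi(v_t)dt>0$.
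\end{corollary}

For even models, results of these two types were proved in \cite{CGPR} and \cite{CDP}.

\section{Proof of Theorem \ref{thm1}}\label{sec3}

Throughout this section we take $\beta=1$. Other finite values follow by scaling. The case $\beta=\infty$ follows by letting $\beta\to\infty$ for bounded $\gamma$, because $CF_N$ and $f_\lambda$ are within $\beta^{-1}\log4$ of their limits, and then using continuity in $\gamma$.

\subsection{A comparison principle}

For each $N$, consider a finite set of triples $x=(\eta,a,b)\in\mathcal E\times\mathcal A\times\mathcal B$, where $a$ determines a configuration $\sigma\in\Sigma_N$ and $b$ determines $\tau\in\Sigma_N$. Call a function of $x$ \emph{additive} if it is the sum of a function of $(\eta,a)$ and a function of $(\eta,b)$. Write
\[
\varrho(x)=R(\sigma,\tau),\qquad Q(x,x')=\begin{pmatrix}R(\sigma,\sigma')&R(\sigma,\tau')\\ R(\tau,\sigma')&R(\tau,\tau')\end{pmatrix}.
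\]
Let $\mathbb S$ be the set of symmetric positive semi-definite $2\times2$ matrices with entries in $[-1,1]$. The next lemma is a version of \cite[Theorem 4]{Pan18} in which $\varrho$ need not be constant. It is proved in the Appendix.

\begin{lemma}\label{psd}
There are random functions $P_N$ on $\Sigma_N^2$, with $\e\|P_N\|_\infty=o(N)$, that have the following property. Let $V_N$ be a Gaussian process on a nonempty set of triples, independent of $P_N$, with arbitrary means and with variances $O(N)$. If $\la\cdot\ra$ is the Gibbs average for the weights $\exp(V_N(x)+P_N(\sigma,\tau))$, then
\[
\lim_{N\to\infty}\e\bigl\la\dist(Q(x,x'),\mathbb S)\bigr\ra=0.
\]
\end{lemma}

The following proposition is the heart of the paper. Its point is that $\kappa$ may be negative.

\begin{proposition}\label{comp}
Let $\kappa:[-1,1]\to\mathbb R$ be Lipschitz and $\varepsilon\geq0$. Let $A\subset[-1,1]$ have nonempty interior and satisfy $\{\kappa<\varepsilon\}\subset A\subset\{\kappa\leq\varepsilon\}$. Let $D$ be a deterministic additive function, and let $V_0,V_1$ be additive centered Gaussian processes with variances $O(N)$. Assume that
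\[
\Delta(x,x'):=N^{-1}\e\bigl(V_1(x)V_1(x')-V_0(x)V_0(x')\bigr)
\]
satisfies $\Delta(x,x)=2\kappa(\varrho(x))$ and, with $Q=Q(x,x')$ and $C$ independent of $N$,
\begin{align}\label{hyp}
\Delta(x,x')\geq I(\eta=\eta')\bigl(\kappa(Q_{12})+\kappa(Q_{21})\bigr)-C\dist(Q,\mathbb S).
\end{align}
Then
\[
\frac1N\e\log\sum_{\varrho(x)\in A}e^{V_1(x)+D(x)}\leq\frac1N\e\log\sum_{\varrho(x)\in A}e^{V_0(x)+D(x)}+\varepsilon+o(1).
\]
\end{proposition}

\begin{proof}
Take $V_0,V_1,P_N$ independent, fix $\delta>0$, and set
\[
\varphi(t)=\frac1N\e\log\sum_{\varrho(x)\in A}\exp\Bigl(\sqrt t\,V_1+\sqrt{1-t}\,V_0+D-\delta N\kappa(\varrho(x))+P_N\Bigr).
\]
The last two terms of the exponent change $\varphi$ by at most $\delta\|\kappa\|_\infty+o(1)$. Since $\delta$ is arbitrary and $\varphi'$ is bounded, it suffices to show that $\limsup_N\varphi'(t)\leq\varepsilon$ for each $t\in(0,1)$. Let
\[
J=\kappa(\varrho(x))+\kappa(\varrho(x'))-\kappa(Q_{12})-\kappa(Q_{21}).
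\]
Gaussian integration by parts, \eqref{hyp} and the inequality $\kappa\leq\varepsilon$ on $A$ give
\begin{align*}
\varphi'(t)&=\frac12\e\bigl\la\kappa(\varrho(x))+\kappa(\varrho(x'))-\Delta(x,x')\bigr\ra\\
&\leq\varepsilon+\frac12\e\bigl\la I(\eta=\eta')J\bigr\ra+\frac C2\e\bigl\la\dist(Q,\mathbb S)\bigr\ra.
\end{align*}
The last term tends to zero by Lemma \ref{psd}. We split the middle term into two parts.

If $Q_{12}\notin A$, then $\kappa(Q_{12})\geq\varepsilon$, and therefore
\[
J\leq|\kappa(Q_{12})-\kappa(Q_{21})|\leq C'\dist(Q,\mathbb S).
\]
The same holds if $Q_{21}\notin A$. These pairs contribute at most $o(1)$.

Suppose now that $\eta=\eta'$ and $Q_{12},Q_{21}\in A$. Exchange the partners:
\[
\tilde x=(\eta,a,b'),\qquad \tilde x'=(\eta,a',b).
\]
Then $\varrho(\tilde x)=Q_{12}$ and $\varrho(\tilde x')=Q_{21}$, so both triples satisfy the constraint. Every additive function has the same sum over $\tilde x,\tilde x'$ as over $x,x'$. Hence the Gibbs measure $G$ satisfies
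\[
G(x)G(x')\leq G(\tilde x)G(\tilde x')\exp\bigl(-\delta NJ+4\|P_N\|_\infty\bigr).
\]
The exchange is injective. Summing, we get for every $c>0$ that
\[
\bigl\la I(\eta=\eta',\ Q_{12},Q_{21}\in A,\ J\geq c)\bigr\ra\leq\exp\bigl(-\delta cN+4\|P_N\|_\infty\bigr),
\]
which tends to zero in probability. Since $J$ is bounded and $c$ is arbitrary, these pairs also contribute at most $o(1)$.
\end{proof}

A first consequence will handle negative overlaps. Write $\zeta=\zeta_e+\zeta_o$ for the even and odd parts, and let $CF_N^e$ be the coupled free energy with $\zeta$ replaced by $\zeta_e$.

\begin{lemma}\label{neg}
For $-1<v<0$, we have $\e\,CF_N([-1,v])\leq\e\,CF_N^e([-1,v])+o(1)$.
\end{lemma}

\begin{proof}
We may assume that $\zeta_o\neq0$, so that $\kappa=\zeta_o-\zeta_o(v)$ is strictly increasing. Let $\mathcal E$ be a single point, $\mathcal A=\mathcal B=\Sigma_N$, and let $D$ be the external field term. Take
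\[
V_1=H^1(\sigma)+H^2(\tau)+\sqrt{-2N\zeta_o(v)}\,g,
\]
with $g$ an independent standard normal variable, and let $V_0$ be the sum of the two Hamiltonians for $\zeta_e$. Then $\Delta=\kappa(Q_{12})+\kappa(Q_{21})$. Apply Proposition \ref{comp} with $\varepsilon=0$ and $A=[-1,v]$.
\end{proof}

\subsection{Interpolation}

For a smooth function $f$, write
\[
\theta_f(s)=sf'(s)-f(s),\qquad \Gamma_f(s,z)=f(z)-zf'(s)+\theta_f(s).
\]
Thus $\Gamma_f(s,\cdot)$ is the gap between $f$ and its tangent at $s$. The first part of the next lemma is due to Chen \cite{C19} for pure models.

\begin{lemma}\label{gam}
Let $s,v\in[0,1]$.
\begin{itemize}
\item[$(i)$] If $Q\in\mathbb S$, then $\Gamma_\xi(s,Q_{11})+\Gamma_\xi(s,Q_{22})+2\Gamma_\zeta(s,Q_{12})\geq0$.
\item[$(ii)$] If $\zeta\neq0$, the set $\{z\in[-1,1]:\Gamma_\zeta(v,z)\leq0\}$ is contained in $\{v\}\cup[-1,-v]$. If $\zeta$ is also even, it equals $\{v\}$.
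\end{itemize}
\end{lemma}

\begin{proof}
It suffices to treat one degree $p$. The expression in $(i)$ is affine in $t_p$, and it is nonnegative for $t_p=0$ by convexity on $[0,1]$. For $t_p=1$, put $y=(Q_{11}+Q_{22})/2$, $z=Q_{12}$ and $m=(y+z)/2$. Then $m\geq0$, so convexity and the binomial expansion around $m$ give
\[
Q_{11}^p+Q_{22}^p+2z^p\geq2(y^p+z^p)\geq4m^p\geq4\bigl(ps^{p-1}m-(p-1)s^p\bigr).
\]
This is $(i)$. For $(ii)$, the quantity $z^p-pv^{p-1}z+(p-1)v^p$ is positive for $z\neq v$ by strict convexity if $p$ is even or $z\geq0$. For $-v<z<0$ it exceeds $(p-2)v^p$.
\end{proof}

We will need the bound with different external fields on the two copies. In the next proposition, $CF$ is defined with the field term $\sum_i(h_1\sigma_i+h_2\tau_i)$, and the functionals are defined with $\bh=(h_1,h_2)$.

\begin{proposition}\label{bound}
For all $h_1,h_2$, $v\in[0,1]$, $\gamma\in\mathcal U$ and $\lambda$, we have $CF(v)\leq\mathcal L_v^*(\gamma,\lambda)$. If $\zeta$ is even, then $CF(v)\leq\mathcal L_v(\gamma,\lambda)$.
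\end{proposition}

\begin{proof}
By continuity we may assume that $\gamma=m_i$ on $[s_{i-1},s_i)$, where
\[
0=s_0<\dots<s_k=1,\qquad s_j=v,\qquad 0<m_1\leq\dots\leq m_k\leq m_{k+1}:=1.
\]
Set
\[
d_i=2\int_{s_{i-1}}^{s_i}s\bigl(\xi''(s)+\zeta''(s)I(s<v)\bigr)ds.
\]
The two integrals in $\mathcal L_v$ then add up to $\frac12\sum_im_id_i$.

\smallskip
\noindent{\bf Step 1: A tree that splits into a product.}
Take a rooted tree of depth $j$ with branching number $\lceil e^{Nm_i^2d_i/2}\rceil$ at level $i$. To each leaf $\eta$ attach two separate trees, with levels $j+1,\dots,k$ and branching number $\lceil e^{Nm_i^2d_i/4}\rceil$ at level $i$. A \emph{label} is a triple $(\eta,\eta^1,\eta^2)$, where $\eta^\ell$ is a leaf of the $\ell$th tree attached to $\eta$. The vertices carry independent centered Gaussian variables, as follows.
\begin{itemize}
\item A vertex at level $i\leq j$ carries $N$ vectors in $\mathbb R^2$ with covariance $\int_{s_{i-1}}^{s_i}M$, and one scalar of variance $Nd_i$.
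\item A vertex at level $i>j$ of the $\ell$th tree carries $N$ vectors along the $\ell$th axis of $\mathbb R^2$, with variance $\xi'(s_i)-\xi'(s_{i-1})$, and one scalar of variance $Nd_i/2$.
\end{itemize}
Summing over the vertices on the three paths of a label gives vectors $g_n=(g_n^1,g_n^2)$ for $n\leq N$, and a scalar $Y$. With $a=(\sigma,\eta^1)$ and $b=(\tau,\eta^2)$, put
\[
V_1=H^1(\sigma)+H^2(\tau)+Y,\qquad V_0=\sum_{n\leq N}(g_n^1\sigma_n+g_n^2\tau_n),\qquad D=\sum_{n\leq N}(h_1\sigma_n+h_2\tau_n).
\]
All three functions are additive.

\smallskip
\noindent{\bf Step 2: Comparison.}
Given two labels, let $\rho_0=s_i$ if $\eta$ and $\eta'$ share exactly $i$ levels. Define $\rho_\ell$ in the same way from the concatenated paths $(\eta,\eta^\ell)$ and $(\eta',\eta'^\ell)$. Computing covariances gives
\[
\Delta(x,x')=\Gamma_\xi(\rho_1,Q_{11})+\Gamma_\xi(\rho_2,Q_{22})+\Gamma_\zeta(\rho_0,Q_{12})+\Gamma_\zeta(\rho_0,Q_{21}).
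\]
Let $\kappa=\Gamma_\zeta(v,\cdot)$. Then $\Delta(x,x)=2\kappa(\varrho(x))$. All terms are Lipschitz in $Q$, so it suffices to check \eqref{hyp} for $Q\in\mathbb S$. If $\eta=\eta'$, then $\rho_0=v$ and the first two terms are nonnegative. If $\eta\neq\eta'$, then $\rho_0=\rho_1=\rho_2$ and Lemma \ref{gam}$(i)$ applies.

Fix $\delta>0$. If $\zeta\neq0$, take $A=\{\kappa\leq\varepsilon\}$. By Lemma \ref{gam}$(ii)$, we can choose $\varepsilon\in(0,\delta)$ so that
\begin{align}\label{setA}
A\subset[v-\delta,v+\delta]\cup[-1,-v+\delta],
\end{align}
and so that the second interval is unnecessary when $\zeta$ is even. If $\zeta=0$, take $\varepsilon=0$ and $A=[v-\delta,v+\delta]\cap[-1,1]$. In both cases $A$ is a neighborhood of $v$ in $[-1,1]$. The partition function of $V_1+D$ factorizes, so Proposition \ref{comp} gives
\begin{align}\label{main}
\e\,CF_N(A)+\frac1N\e\max Y\leq\frac1N\e\log\sum_{\varrho(x)\in A}e^{V_0+D}+\delta+o(1).
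\end{align}

\smallskip
\noindent{\bf Step 3: Evaluation.}
Choose a label greedily, taking the child with the largest scalar at each level of each tree. This shows that
\begin{align}\label{greedy}
\frac1N\e\max Y\geq\sum_im_id_i-o(1).
\end{align}

Next let $Z(\lambda)=\sum_{\text{labels}}\exp\sum_nf_\lambda(\bh+g_n)$. Call the truncation of a label after level $i$ a \emph{node} of depth $i$. Whether $i\leq j$ or $i>j$, a node of depth $i-1$ has $n_i=\exp(Nm_i^2d_i/2+o(N))$ children. For a node $\nu$ of depth $i$, let $Z_\nu$ be the part of $Z(\lambda)$ coming from the labels that extend $\nu$. Let $\mathcal F_\nu$ be generated by the variables along $\nu$, and let $g_n(\nu)$ be the corresponding partial sums. We claim that
\begin{align}\label{ind}
\frac1{m_{i+1}}\log\e\bigl[Z_\nu^{m_{i+1}}\big|\mathcal F_\nu\bigr]\leq\sum_{n\leq N}\Psi_{\gamma,\lambda}\bigl(s_i,\bh+g_n(\nu)\bigr)+\sum_{l>i}\frac{\log n_l}{m_l}.
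\end{align}
This is an equality for $i=k$. If $\nu$ has depth $i-1$, subadditivity of $z\mapsto z^{m_i}$ and Jensen's inequality give
\[
\e\bigl[Z_\nu^{m_i}\big|\mathcal F_\nu\bigr]\leq\sum_{\nu'\text{ child of }\nu}\e\Bigl[\e\bigl[Z_{\nu'}^{m_{i+1}}\big|\mathcal F_{\nu'}\bigr]^{m_i/m_{i+1}}\Big|\mathcal F_\nu\Bigr].
\]
Note that this does not require the children to be independent. Together with \eqref{rec}, it proves \eqref{ind} by downward induction. At the root, Jensen's inequality yields
\begin{align}\label{root}
\frac1N\e\log Z(\lambda)\leq\Psi_{\gamma,\lambda}(0,\bh)+\frac12\sum_im_id_i+o(1).
\end{align}

Since $Z(\lambda)=\sum_xe^{V_0+D+\lambda N\varrho(x)}$, the inclusion \eqref{setA} gives
\[
\sum_{\varrho(x)\in A}e^{V_0+D}\leq e^{|\lambda|\delta N}\Bigl(e^{-\lambda vN}Z(\lambda)+e^{-|\lambda|vN}Z(-|\lambda|)\Bigr),
\]
and the second term can be omitted if $\zeta$ is even. By Gaussian concentration, the expected logarithm of this sum of two terms is the larger of their expected logarithms, up to $o(N)$. Combine this with \eqref{main}, \eqref{greedy} and \eqref{root}, use $|\lambda|v\geq\lambda v$, and let $\delta\downarrow0$.
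\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
Part $(ii)$ is contained in Proposition \ref{bound}. For $(i)$, it remains to show that
\[
\Psi_{\gamma,-\lambda}(0,h,h)\leq\Psi_{\gamma,\lambda}(0,h,h)
\]
when $\lambda\geq0$, $\zeta=\xi$ and $\gamma$ is a step function as above. For $i\geq j$, we claim that $W=\Psi_{\gamma,\lambda}(s_i,\cdot)$ satisfies
\[
W(-x)=W(x),\qquad W(x_1,x_2)\geq W(x_1,-x_2)\quad\text{for }x_1,x_2\geq0.
\]
This holds for $f_\lambda$. If it holds for $W$, then $e^{mW(x_1,x_2)}-e^{mW(x_1,-x_2)}$ is odd in each variable and nonnegative on the positive quadrant. Convolution with a Gaussian vector having independent coordinates preserves these properties, so the claim follows from \eqref{rec}. Independence of the coordinates above $v$ also gives $\Psi_{\gamma,-\lambda}(v,x_1,x_2)=\Psi_{\gamma,\lambda}(v,x_1,-x_2)$. Thus $\Psi_{\gamma,-\lambda}(v,x,x)\leq\Psi_{\gamma,\lambda}(v,x,x)$ for all real $x$. Below $v$, the recursion \eqref{rec} is monotone and stays on the diagonal because $\zeta=\xi$. This finishes the proof.
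\end{proof}

\section{Overlap concentration and chaos}\label{sec4}

We return to general $\beta\in(0,\infty]$ and look for parameters that make the bound smaller than $2F$. The use of stochastic control and the choices in Steps 1 and 2 below follow \cite{Talbook,C17,CHL,C19}. The convex minorant in Step 3 is what removes the monotonicity assumption of \cite{C17}.

\subsection{Perturbation of the Parisi minimizer}

We use the following standard facts, which involve $\xi$ only on $[0,1]$. See \cite{AC15,JT} for $\beta<\infty$ and \cite{CHL,AMS} for $\beta=\infty$. The function $\Phi$ is continuous, and it is even and $1$-Lipschitz in $x$. For $s<1$ it is smooth and strictly convex in $x$, and its spatial derivatives are bounded on $[0,1-\varepsilon]\times\mathbb R$. It\^o's formula applies to $\Phi$, and $u$ is a martingale with $du_s=\sqrt{\xi''}\,\partial_{xx}\Phi(s,X_s)dB_s$.

We also note that $\p(X_1=0)=0$, so that $u_1=\phi'(X_1)$ makes sense when $\beta=\infty$. Indeed, $X_{1/2}$ has a density by Girsanov's theorem. Given the noise after time $1/2$, the map $X_{1/2}\mapsto X_1$ is injective, because the drift in \eqref{sde} is nondecreasing in $x$.

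In this subsection, let $\bh=(h,\pm h)$. Take measurable $r:[0,1]\to[0,1]$ and $\gamma\geq0$ with
\begin{align}\label{match}
\gamma(1+r)=\gamma_P\quad\text{a.e.},
\end{align}
and define $\Psi$ using $M=\xi''\bigl(\begin{smallmatrix}1&r\\ r&1\end{smallmatrix}\bigr)$. For a path $\mathbf X$ in $\mathbb R^2$, write $U_s=(\partial_x\Phi(s,\mathbf X^1_s),\partial_x\Phi(s,\mathbf X^2_s))$. Let $\bar{\mathbf X}$, with associated process $\bar U$, solve
\[
d\bar{\mathbf X}_s=\gamma M\bar U_sds+M^{1/2}d\mathbf B_s,\qquad \bar{\mathbf X}_0=\bh,
\]
where $\mathbf B$ is a planar Brownian motion.

\begin{lemma}\label{pert}
The following statements hold.
\begin{itemize}
\item[$(i)$] If $\e\int_0^1\gamma r\xi''(\bar U^1_s-\bar U^2_s)^2ds>0$, then $\Psi_{\gamma,0}(0,\bh)<2\Phi(0,h)$.
\item[$(ii)$] Let $\omega\in L^1$ satisfy $\gamma+\theta\omega\geq0$ for small $\theta>0$. If $\lambda=0$ or $\gamma r=0$ a.e., then as $\theta\downarrow0$,
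\[
\Psi_{\gamma+\theta\omega,\theta\lambda}(0,\bh)\leq2\Phi(0,h)+\theta\,\e\Bigl(\lambda\bar U_1^1\bar U_1^2+\frac12\int_0^1\omega\,\bar U\cdot M\bar Uds\Bigr)+o(\theta).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $\gamma_\theta=\gamma+\theta\omega$. We have the control representation \cite{AC15,C17}
\[
\Psi_{\gamma_\theta,\theta\lambda}(0,\bh)=\sup_w\e\Bigl(f_{\theta\lambda}(\mathbf X_1)-\frac12\int_0^1\gamma_\theta\,w\cdot Mw\,ds\Bigr),\qquad d\mathbf X=\gamma_\theta Mw\,ds+M^{1/2}d\mathbf B,
\]
where $\mathbf X_0=\bh$ and $w$ ranges over progressively measurable processes in $[-1,1]^2$. For step functions and finite $\beta$ this follows from It\^o's formula, and it extends by continuity. Apply It\^o's formula to $\Phi(s,\mathbf X_s^1)+\Phi(s,\mathbf X_s^2)$, complete the square and use \eqref{match}. The quantity being maximized becomes
\begin{align}\label{star}
2\Phi(0,h)+\e\Bigl((f_{\theta\lambda}-f_0)(\mathbf X_1)+\frac\theta2\int_0^1\omega\,U\cdot MU ds\Bigr)-\frac12(E_1+E_2),
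\end{align}
where
\[
E_1=\e\int_0^1\gamma r\xi''(U^1-U^2)^2ds,\qquad E_2=\e\int_0^1\gamma_\theta(w-U)\cdot M(w-U)ds.
\]
Both $E_1$ and $E_2$ are nonnegative, and the middle term of \eqref{star} is $O(\theta)$ uniformly in $w$.

Consider a sequence of controls along which $\theta\to0$ and $E_2\to0$. By the Cauchy--Schwarz inequality, $\mathbf X$ solves the equation for $\bar{\mathbf X}$ up to a vanishing error. Gronwall's inequality on $[0,1-\varepsilon]$, together with the integrable bound on the drifts near $1$, gives $\sup_s|\mathbf X_s-\bar{\mathbf X}_s|\to0$ in probability.

For $(i)$, take $\theta=0$. By this convergence and the hypothesis, $E_1+E_2$ cannot tend to zero along any sequence of controls. For $(ii)$, take controls that are optimal up to $\theta^2$. Along a subsequence on which $E_2$ stays away from zero, the claim is immediate. Along one on which $E_2\to0$, discard $E_1+E_2$ and pass to the limit in the middle term divided by $\theta$. Here $(f_{\theta\lambda}-f_0)/\theta$ is bounded by $|\lambda|$ and tends to $\lambda\phi'(x_1)\phi'(x_2)$ locally uniformly off the axes. When $\gamma r=0$, each coordinate of $\bar{\mathbf X}$ has the law of $\pm X$, so $\bar{\mathbf X}_1$ avoids the axes almost surely.
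\end{proof}

\begin{lemma}\label{opt}
We have $\mathcal G\leq0$ on $[0,1]$, and $\e u_q^2\leq q$.
\end{lemma}

\begin{proof}
Lemma \ref{pert}$(ii)$ with $r=0$ and $\lambda=0$, together with the minimality of $\gamma_P$, gives
\[
\int_0^1(\gamma'-\gamma_P)\xi''(\e u_s^2-s)ds\geq0\qquad\text{for all }\gamma'\in\mathcal U.
\]
For $v>q$ take $\gamma'=\gamma_P-\min(\gamma_P,c)I_{[0,v)}$, and for $v<q$ take $\gamma'=\max(\gamma_P,cI_{[v,1)})$. Dividing by $c$ and letting $c\downarrow0$ gives $\mathcal G(v)\leq0$. The second claim follows by letting $v\downarrow q$, and it is trivial if $q=1$.
\end{proof}

\subsection{Proof of Theorems \ref{thm2} and \ref{thm3}}

We first describe $\psi$. If $q=0$, then $\psi(0)=u_0^2=0$ by Lemma \ref{opt}. If $q>0$, let $(a_n)$ be the coefficients of $g\mapsto\partial_x\Phi(q,h+\sqrt{\xi'(q)}g)$ in the orthonormal Hermite basis. Then
\begin{align}\label{herm}
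\psi(v)=\sum_{n\geq0}a_n^2\Bigl(\frac{\zeta'(v)}{\xi'(q)}\Bigr)^n,\qquad\sum_{n\geq0}a_n^2=\e u_q^2\leq q.
\end{align}
So $\psi$ is nonnegative and convex. If $\zeta\neq\xi$, then $\psi(q)<q$, because $\partial_x\Phi(q,\cdot)$ is not constant. Hence $\psi$ has exactly one fixed point $v_*$. In all cases $\psi(0)=\partial_x\Phi(0,h)^2$, which vanishes if and only if $h=0$. It remains to exclude the other values of the overlap.

\smallskip
\noindent{\bf Step 1: $0\leq v\leq q$, or $\zeta=0$ and $v\geq0$.}
When $\zeta=0$, extend $\psi$ to $[0,1]$ by its constant value. Take $\gamma=\gamma_P$ and $r=(\zeta''/\xi'')I_{[0,v)}$. Then $\gamma r=0$ and \eqref{match} holds. There is no drift before time $q$, and afterwards the two coordinates evolve independently. Thus $\e\bar U_1^1\bar U_1^2=\psi(v)$, and Lemma \ref{pert}$(ii)$ gives
\[
\Psi_{\gamma_P,\lambda}(0,\bh)\leq2\Phi(0,h)+\lambda\psi(v)+o(|\lambda|)\qquad\text{as }\lambda\to0.
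\]
Since $\psi(v)\geq0$, the same upper bound holds for $\Psi_{\gamma_P,-|\lambda|}(0,\bh)$. By Theorem \ref{thm1},
\[
CF(v)\leq2F+\lambda(\psi(v)-v)+o(|\lambda|).
\]
So $v$ is excluded whenever $\psi(v)\neq v$. This is what Theorem \ref{thm3} asserts in this range.

If $\zeta=\xi$, then $\psi(s)=\e u_s^2$ for $s\leq q$. If moreover $\psi(v)=v$, convexity gives $\psi(s)\leq s$ on $[v,q]$. Then $\mathcal G(v)\geq0$, and so $\mathcal G(v)=0$. This proves Theorem \ref{thm2} in this range.

\smallskip
\noindent{\bf Step 2: $v>q$ and $\zeta=\xi$.}
Take $r=I_{[0,v)}$, $\gamma=\gamma_P/(1+r)$ and $\omega=I_{[q,v)}$. Since $\gamma_P(v-)>0$, we have $\gamma+\theta\omega\in\mathcal U$ for small $\theta>0$. On $[0,v]$, the two coordinates of $\bar{\mathbf X}$ coincide and solve \eqref{sde}. Theorem \ref{thm1} and Lemma \ref{pert}$(ii)$ give
\[
CF(v)\leq\mathcal L_v(\gamma+\theta\omega,0)\leq2F+2\theta\,\mathcal G(v)+o(\theta).
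\]
Hence $v$ is excluded if $\mathcal G(v)<0$.

\smallskip
\noindent{\bf Step 3: $v>q$ and $\zeta\notin\{0,\xi\}$.}
The natural choice $\gamma_P\xi''/(\xi''+\zeta'')$ need not be nondecreasing, so we modify it. On $[0,v]$, let
\[
\mu(s)=\xi'(s)+\zeta'(s),\qquad S(s)=\int_0^s\gamma_P\xi''.
\]
Let $\hat S$ be the greatest minorant of $S$ that is convex as a function of $\mu$. Define $\gamma=d\hat S/d\mu$ on $[0,v)$ and $\gamma=\gamma_P$ on $[v,1)$. The contact set $\{S=\hat S\}$ contains $0$, $q$ and $v$.

Almost everywhere on the contact set, \eqref{match} holds with $r=\zeta''/\xi''<1$. On a component $(a,b)$ of its complement, $\gamma$ is a constant $m$. We have $m>0$, since otherwise $S$ would be constant on $[a,b]$ and equal to $\hat S$. For $s\in(a,b)$,
\begin{align*}
\gamma_P(s)\bigl(\xi'(s)-\xi'(a)\bigr)&\geq S(s)-S(a)\geq m\bigl(\mu(s)-\mu(a)\bigr),\\
\gamma_P(s)\bigl(\xi'(b)-\xi'(s)\bigr)&\leq S(b)-S(s)\leq m\bigl(\mu(b)-\mu(s)\bigr).
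\end{align*}
Since $\xi''\leq\mu'<2\xi''$ on $(0,v]$, these imply $m\leq\gamma_P<2m$ on $(a,b)$. Put $r=\gamma_P/m-1$ there, and put $r=0$ on $[v,1]$. Now \eqref{match} holds with $0\leq r<1$. In particular $\gamma\leq\gamma_P$, so $\gamma\in\mathcal U$.

On each component, $S(b)-S(a)=m(\mu(b)-\mu(a))$, which says that $\int_a^br\xi''=\int_a^b\zeta''$. Therefore
\begin{align}\label{contact}
\int_0^sr\xi''=\zeta'(s)\qquad\text{at every contact point }s.
\end{align}
On $[0,v]$, we can approximate $\gamma$ by step functions that jump only at contact points. By \eqref{rec} and \eqref{contact}, the value $\Psi_{\gamma,0}(0,\bh)$ is then the same for this $r$ as for the original matrix $M$.

We next apply Lemma \ref{pert}$(i)$. We have $\gamma>0$ on $(q,v)$, and $\int_q^vr\xi''>0$ by \eqref{contact}. For $s>0$, the difference $\bar{\mathbf X}_s^1-\bar{\mathbf X}_s^2$ is the sum of a nondegenerate Gaussian variable and a bounded one. So $\bar U^1_s\neq\bar U^2_s$ with positive probability, and hence $\Psi_{\gamma,0}(0,\bh)<2\Phi(0,h)$. Finally,
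\[
\int_0^v\gamma s(\xi''+\zeta'')ds-\int_0^v\gamma_Ps\xi''ds=\int_0^vs\,d(\hat S-S)=\int_0^v(S-\hat S)ds\geq0.
\]
Thus $CF(v)\leq\mathcal L_v(\gamma,0)<2F$. By Proposition \ref{bound}, this argument also applies to the fields $(h,-h)$.

\smallskip
\noindent{\bf Step 4: $v<0$.}
In both theorems, the assumptions for negative overlaps imply that $\zeta_e\neq\xi$. By Lemma \ref{neg} and compactness, it suffices to exclude all negative values for $\zeta_e$. So assume that $\zeta$ is even and $\zeta\neq\xi$. The substitution $\tau\mapsto-\tau$ preserves all covariances. It changes the fields to $(h,-h)$ and the overlap to $y=-v>0$.

If $y>q$ and $\zeta\neq0$, Step 3 applies. Otherwise, argue as in Step 1, using the second statement of Proposition \ref{bound}. This excludes $y$ provided that $\e\bar U_1^1\bar U_1^2\neq y$. If $\zeta=0$, this expectation equals $-\partial_x\Phi(0,h)^2\leq0$. If $y\leq q$, put $\rho=\zeta'(y)/\xi'(q)$. Convexity of $\xi'$ on $[0,1]$ gives $\rho<\xi'(y)/\xi'(q)\leq y/q$. Since $\partial_x\Phi$ is odd, the expansion \eqref{herm} yields
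\[
\e\bar U_1^1\bar U_1^2=-\sum_{n\geq0}a_n^2(-\rho)^n\leq q\rho<y.
\]
This completes the proof of both theorems.\qed

\subsection{Proof of Corollaries \ref{cor1} and \ref{cor2}}

\begin{proof}[\bf Proof of Corollary \ref{cor1}]
Take $\beta=\infty$. Since $u_0=0$ and $\partial_{xx}\Phi$ is bounded near $s=0$, we have $\e u_s^2\leq C\xi'(s)=O(s^2)$. Choose $b>0$ such that $\e u_s^2<s$ on $(0,b]$. We must have $q=0$. Otherwise, \eqref{herm} with $\zeta=\xi$ would give $\e u_s^2\leq s$ on $[0,q]$ by convexity, and then $\mathcal G(0)>0$, contradicting Lemma \ref{opt}. It follows that $\mathcal G<0$ on $(0,b]$.

Let $A=\{v:\varepsilon\leq|v|\leq b\}$. For $t=1$, every point of $A$ is excluded by Theorem \ref{thm2}, together with the symmetry $\tau\mapsto-\tau$ when $\xi$ is even. For $t<1$, every point of $A$ is excluded by Theorem \ref{thm3}. Writing $H^2=tH^1+\sqrt{1-t^2}H'$ with $H'$ an independent copy shows that $\e\,CF_N(A)$ is $1/2$-H\"older in $t$, uniformly in $N$. The constants in \eqref{expo} can therefore be chosen independently of $t$, and the first estimate there gives the result.
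\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor2}]
We follow \cite{CDP}. Let $W=\sqrt N(F_N^1-\e F_N^1)$, and let $\la\cdot\ra_t$ be the average in \eqref{expo} for $\zeta=t\xi$. The Gaussian covariance identity for Lipschitz functions gives
\[
\e\,We^{iyW}=iy\int_0^1\e\,e^{iyW}\bigl\la\xi(R(\sigma,\tau))\bigr\ra_t\,dt.
\]
By Theorem \ref{thm3} and \eqref{expo}, $\la\xi(R)\ra_t\to\xi(v_t)$ in $L^1$ for every $t<1$. With $\nu=\int_0^1\xi(v_t)dt$, the characteristic function $\chi_N$ of $W$ thus satisfies $\chi_N'(y)=-\nu y\chi_N(y)+o(1)$, locally uniformly in $y$. Hence $\chi_N(y)\to e^{-\nu y^2/2}$. Since $h\neq0$, each $v_t$ is positive, and so is $\nu$.
\end{proof}

\appendix
\setcounter{secnumdepth}{0}
\section{Appendix}

We prove Lemma \ref{psd}. The argument adapts the derivation of the Ghirlanda--Guerra identities and the duplication argument of \cite{Panbook,Pan18}. A variance correction in the perturbation takes care of the nonconstant self-overlap.

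\smallskip
\noindent{\bf Step 1: The perturbation.}
Let $(K_n)_{n\geq1}$ enumerate the monomials in
\[
Q_{11},\qquad Q_{22},\qquad\frac14\sum_{\ell,\ell'}Q_{\ell\ell'},\qquad\frac14\sum_{\ell,\ell'}Q_{\ell\ell'}^2.
\]
Each is a positive semi-definite kernel on $\Sigma_N^2$ bounded by $1$. The four displayed quantities determine $Q$ up to transposition. By the Stone--Weierstrass theorem, the span of the $K_n$ is dense among the continuous functions of $Q$ that are invariant under transposition. Let $Z_n$ be independent centered Gaussian processes with covariances $K_n$, and let $y_n$ be independent and uniform on $[1,2]$. With $\alpha_n=2^{-n}N^{1/3}$, set
\[
P_N=\sum_{n\geq1}\Bigl(\alpha_ny_nZ_n(x)-\frac12\alpha_n^2y_n^2K_n(Q(x,x))\Bigr).
\]
This depends only on $(\sigma,\tau)$, and $\e\|P_N\|_\infty=O(N^{5/6})$. From now on, $\e$ is conditional on $y=(y_n)$ and $\e_y$ averages over $y$.

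\smallskip
\noindent{\bf Step 2: The identities.}
Fix $n$, let $L=\partial P_N/\partial y_n$, and let $\Lambda$ be the log-partition function, viewed as a function of $y_n\in[0,3]$. Then
\[
\Lambda'=\la L\ra,\qquad\Lambda''\geq\la L^2\ra-\la L\ra^2-\alpha_n^2,\qquad|\e\Lambda'|\leq3\alpha_n^2,
\]
where the last bound follows from integration by parts. Integrating over $[1,2]$ gives $\e_y\e\la(L-\la L\ra)^2\ra\leq C\alpha_n^2$. Moreover, $\Lambda+\alpha_n^2y_n^2/2$ is convex and $\e|\Lambda-\e\Lambda|\leq C\sqrt N$. Comparing derivatives with difference quotients of step $\delta\in(0,1)$ gives
\[
\e_y\e|\Lambda'-\e\Lambda'|\leq C\bigl(\alpha_n^2\delta+\sqrt N/\delta\bigr).
\]
Taking $\delta=N^{-1/12}$, we conclude that $\e_y\e\la|L-\e\la L\ra|\ra=o(\alpha_n^2)$.

Write $Q^{i,j}=Q(x^i,x^j)$ for independent Gibbs samples, and let $f$ be a bounded function of $x^1,\dots,x^k$. Integrating by parts in $\e\la fL(x^1)\ra-\e\la f\ra\e\la L\ra$ shows that
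\begin{align}\label{gg}
k\,\e\la fK_n(Q^{1,k+1})\ra-\e\la f\ra\,\e\la K_n(Q^{1,2})\ra-\sum_{j=2}^k\e\la fK_n(Q^{1,j})\ra
\end{align}
is bounded in absolute value by $\|f\|_\infty\alpha_n^{-2}\e\la|L-\e\la L\ra|\ra$.

\smallskip
\noindent{\bf Step 3: Conclusion.}
Suppose that the lemma fails. Along a subsequence, we can then choose $y=y(N)$ so that $\e\la\dist(Q^{1,2},\mathbb S)\ra$ stays away from zero, all the quantities \eqref{gg} tend to zero, and the array $(Q^{i,j})$ converges in law. For the limiting array, \eqref{gg} vanishes with $K_n$ replaced by any bounded measurable function that is invariant under transposition.

Choose $\varepsilon>0$ such that $O=\{Q:\dist(Q,\mathbb S)>\varepsilon\}$ has limiting probability $\pi>0$. Let $E_k$ be the event that $Q^{i,j}\in O$ for all $i<j\leq k$. For each $i\leq k$, the identities and exchangeability give
\[
\p\bigl(E_k,\ Q^{i,k+1}\notin O\bigr)=\frac{1-\pi}k\,\p(E_k).
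\]
Hence $\p(E_{k+1})\geq\pi\p(E_k)$, and every $E_k$ has positive probability. Since $O$ is open, there are arbitrarily large families of pairs, each in some $\Sigma_N^2$, whose mutual overlap matrices all lie in $O$.

By Ramsey's theorem, for every $k$ we can extract $2k$ of these pairs and a matrix $Q\in O$ such that $|Q^{i,j}-Q|\leq1/k$ for all $i<j$. Let $T$ and $T'$ be the averages of the $N\times2$ matrices $N^{-1/2}(\sigma,\tau)$ over the first $k$ and the last $k$ pairs. Up to errors $O(1/k)$,
\[
T^\top T'=Q,\qquad T^\top T=T'^\top T'=\tfrac12(Q+Q^\top).
\]
Taking traces gives $|T-T'|^2=O(1/k)$, so $Q=T^\top T+O(k^{-1/2})$. Since $T^\top T\in\mathbb S$, this contradicts $Q\in O$ for large $k$.\qed

\end{document}
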